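# The Complexity of Choosing Between Two Fully Observed Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogdanov, Mossel and Vadhan showed that, unless NP = RP, no efficient algorithm can tell which of two given Markov random fields with hidden nodes produced a stream of samples. We study this problem when no node is hidden. The inputs are two $n$-node Ising models at statistical distance at least $1/3$, with constant degree $d\ge3$ and with couplings and fields bounded by a constant $\beta$. A constant number of samples determines the answer. For every $\beta$ above the tree uniqueness threshold, we prove the following.

- Polynomial-time algorithms can succeed with $O(n)$ samples. They need $\Omega(n/\log^2n)$ samples unless NP = RP, and $\Omega(n)$ samples under the SXDH assumption on bilinear groups.
- The complexity changes at $n/\log^2n$. Suppose the samples come from a given circuit, $m$ runs of which are statistically close to $m$ samples of one model. This problem is NP-hard under randomized Turing reductions for $m\le cn/\log^2n$. For $m\ge c'n/\log^2n$ it is solvable with an oracle for statistical zero knowledge, and so is not NP-hard unless NP ⊆ coAM.

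Below the threshold, a constant number of samples suffices in polynomial time.

## 1 Introduction

We ask how many samples an efficient algorithm needs in order to decide which of two explicitly given Markov random fields generated its data. The likelihood ratio test needs only a constant number. But it uses the ratio of two partition functions, which can be hard to approximate.

Bogdanov, Mossel and Vadhan [1] proved that the problem is NP-hard when some nodes are hidden. They also showed that it stays hard for efficiently samplable models unless computational zero knowledge is trivial. With every node visible and the degree and weights bounded, the parameters can be estimated in polynomial time, so hardness of this kind is impossible. We determine how much of it survives as a lower bound on the number of samples.

The closest later work concerns identity testing, where one model is given and the alternative is unknown [2]. Bezáková et al. [3] and Blanca et al. [4] proved that this is hard without hidden nodes when $\beta d=\omega(\log n)$, and noted that it takes polynomial time when $\beta d=O(\log n)$. We borrow their idea of a reduction that samples an easy phase of a model while a competing phase encodes a hard problem. Hardness at constant temperature is known when the alternative may be an arbitrary distribution [5]. Computational transitions are also known for estimating the distance between two given models [6] and for learning to sample [7].

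None of these results gives a sample lower bound for choosing between two given models of constant degree and temperature, and we know of no earlier superconstant one. Tradeoffs between time and samples in PAC learning appear in [8, 9].

### 1.1 Definitions and Main Results

An *Ising model* $M$ on $n$ nodes has rational couplings $J_{ij}$ and fields $h_i$. Its distribution on $\{\pm1\}^n$ is
$$\mu_M(x)\propto e^{H_M(x)},\qquad H_M(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i .$$
It is a *$(d,\beta)$-model* if every node has at most $d$ nonzero couplings and every parameter has absolute value at most $\beta$. The *uniqueness threshold* $\beta_c(d)$ is defined by $(d-1)\tanh\beta_c=1$.

Throughout, $d\ge3$ and $\beta$ are fixed, constants may depend on them, and $n$ is sufficiently large. We write sd for statistical distance, $\mu_b$ for $\mu_{M_b}$, and $\mu^m$ for $m$ independent copies of $\mu$.

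The first problem is the problem $d$SAMP of [1], with bounded parameters and all nodes visible.

**Problem VISSAMP**

INPUT: Two $(d,\beta)$-models $M_0,M_1$ on $n$ nodes.

PROMISE: $\mathrm{sd}(\mu_0,\mu_1)\ge1/3$.

PROBLEM: Given independent samples of $\mu_b$, find $b$ with probability at least $2/3$.

A reduction to VISSAMP has to produce the samples itself. To capture reductions that produce them independently, we make the sampler part of the input.

**Problem $m$-CKTSAMP**, for a function $m=m(n)\ge1$

INPUT: Two $(d,\beta)$-models $M_0,M_1$ on $n$ nodes, and a circuit sampling a distribution $\nu$.

PROMISE: $\mathrm{sd}(\mu_0,\mu_1)\ge1/3$, and $\mathrm{sd}(\nu^m,\mu_b^m)\le1/10$ for some (necessarily unique) $b$.

PROBLEM: Find $b$.

The promise gets stronger as $m$ grows. An $m$-sample algorithm for VISSAMP solves $m$-CKTSAMP with probability at least $2/3-1/10$, which repetition amplifies.

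Our main result is that the complexity of this problem changes twice. Here SZK is the class of promise problems with statistical zero-knowledge proofs. SXDH is the standard assumption that decisional Diffie–Hellman is hard in both source groups of a pairing (see Section 4).

**Theorem 1.** *For every $\beta>\beta_c(d)$ there are constants $c,c'>0$ such that:*

1. *If $m\le cn/\log^2n$, then $m$-CKTSAMP is NP-hard under randomized Turing reductions. It has no randomized polynomial-time algorithm unless* NP = RP.
2. *If $m\ge c'n/\log^2n$, it is solvable in randomized polynomial time with an SZK oracle. It is not NP-hard under such reductions unless* NP ⊆ coAM.
3. *If $m\le cn$, it has no randomized polynomial-time algorithm, assuming SXDH.*
4. *If $m\ge c'n$, it has a randomized polynomial-time algorithm.*

**Theorem 2.** *VISSAMP is solvable in polynomial time with $O(n)$ samples for every $\beta$, and with $O(1)$ samples if $\beta<\beta_c(d)$. If $\beta>\beta_c(d)$, there is a constant $c>0$ such that no randomized polynomial-time algorithm solves it with $cn/\log^2n$ samples unless* NP = RP, *and none solves it with $cn$ samples if SXDH holds.*

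In the hard instances the two models have the same couplings. They differ only in fields of size $O((\log n)/n)$.

If the weights are unrestricted, a simpler form of the reduction strengthens Theorems 2 and 3 of [1]. It removes the hidden nodes from both, and replaces the zero-knowledge assumption by NP ≠ RP.

**Theorem 3.** *Unless* NP = RP, *the problems 3SAMP and EFFSAMP of [1], which allow arbitrary nonnegative edge weights, have no randomized polynomial-time algorithms, even for binary models of degree 3 with no hidden nodes.*

The scale $n/\log^2n$ arises as follows. A pseudolikelihood test succeeds with $m$ samples unless the two parameter vectors are within $O(1/\sqrt m)$ in Euclidean norm. In that case the likelihood ratio is at most $\exp O(\sqrt{n/m})$. Our reduction from NP needs a witness that is likely under one model and absent from $m$ samples of the other, which takes a likelihood ratio of about $m$. These two quantities meet at $m=\Theta(n/\log^2n)$. Beyond that point witnesses show up in the samples, but it can still be hard to tell how many there are.

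Part 2 of Theorem 1 uses the circuit, so it is a barrier to reductions rather than an algorithm for VISSAMP. We do not prove SZK-hardness in the middle range, and we do not treat $\beta=\beta_c(d)$.

## 2 Embedding a Circuit in a Fully Observed Model

In this section $\beta>\beta_c(d)$. Both of our lower bounds for bounded parameters rest on a model that has one phase for each accepted input of a circuit. Each phase can be sampled by anyone who knows its input, and weak fields change the relative weights of the phases. Circuits use binary AND gates and NOT gates.

**Lemma 1.** *There are a constant $\alpha>0$ and a randomized polynomial-time algorithm with the following behavior. The input is $1^n$, a circuit $C$ with $N\le n^{1/20}$ wires that accepts the all-zero input, two wires $p_0,p_1$ of $C$, and a rational $\lambda\in[2^{-N},1]$. The output is a $(d,\beta)$-model $M$ on $n$ nodes, disjoint sets $P_0,P_1$ of $r=\Theta(n)$ nodes with zero field, and a randomized circuit* Fill.

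*Let $X_b=\sum_{v\in P_b}x_v$ and $t^*=3\ln n/(\alpha r)$. With probability at least $1-2^{-n}$, there are distributions $\Phi_z$, indexed by the accepted inputs $z$, and a function $\Lambda$ such that:*

*(a)* Fill$(z)$ *is $n^{-10}$-close to $\Phi_z$.*

*(b) Under $\Phi_z$, the sums $X_0,X_1$ are independent, and $\ln\mathbb E\,e^{tX_b}=\Lambda((-1)^{p_b(z)}t)$. For $|t|\le t^*$ we have $\Lambda'(t)\ge\alpha r$ and $\Lambda''(t)\le6r$.*

*(c) For $0\le t\le t^*$, let $M(b,t)$ be $M$ with field $t$ on $P_b$, and let $\Phi_z^{b,t}\propto e^{tX_b}\Phi_z$. Then $\mu_{M(b,t)}$ is $n^{-3}$-close to the mixture of the $\Phi_z^{b,t}$ with weights proportional to $\lambda^{z_1}\exp\Lambda((-1)^{p_b(z)}t)$.*

We start from the phase gadgets of Sly and of Sly and Sun [10, 11]. They cannot be used directly. The available size bound is an unspecified polynomial in the inverse error, while we need error far below $1/n$ using only $n$ nodes.

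We therefore join gadgets of constant size along an expander, and call the result a *magnet*. Two magnets of linear size will supply $P_0$ and $P_1$. Smaller magnets will act as very accurate spins of logarithmic degree, and these will carry the circuit.

Fix a rational $\beta_0\in(\beta_c,\beta)$.

**Lemma 2 ([12, Lemma 9]).** *There is $a\in(0,1)$ such that for every $k$ and $\varepsilon>0$ there is a graph of maximum degree at most $d$, with $k$ terminals of degree at most $d-1$, that has the following property. With coupling $\beta_0$ on every edge and no fields, the law of the terminals is pointwise within a factor $1\pm\varepsilon$ of $(Q_++Q_-)/2$, where $Q_y(\tau)=\prod_i(1+ay\tau_i)/2$.*

The statement in [12] concerns bipartite antiferromagnets. To obtain this form, keep the terminals on one side and negate the spins on the other side. Spin-flip symmetry forces the terminal means in the two phases to be opposite.

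We use two further known facts.

- Ising models with nonnegative couplings and fields can be sampled to any inverse polynomial accuracy in polynomial time [13, 14].
- For some constant $D\ge2$ and every $r$, one can efficiently build a loopless multigraph on $r$ vertices, of degree at most $D$, in which every set $A$ with $|A|\le r/2$ has at least $|A|$ outgoing edges [15]. We call it the expander.

Fix a rational $\gamma>0$ with $\gamma\le\min(a,1-a)/4$ and $\tanh\gamma\le(a/3)^2\tanh\beta_0$.

**Magnets.** Let $r$ be odd, and let $w$ and $\varepsilon\le1/3$ be constants. Put a gadget with $Dw+1$ terminals at each vertex $v$ of the expander, and reserve one terminal $x_v$ as its *port*. For each expander edge, add $w$ *links* of coupling $\beta_0$ between unused terminals of the two gadgets. This is the magnet of order $r$. We allow fields $h_v$ on the ports.

The terminal law of one gadget is proportional to $(Q_++Q_-)(1+f)$, where $0\le f\le3\varepsilon$ and $f(-\tau)=f(\tau)$. Give each vertex an auxiliary label $y_v\in\{\pm1\}$ and flag $\phi_v\in\{0,1\}$. The law of all the terminals is then a marginal of the distribution with weights
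$$\prod_vQ_{y_v}(\tau_v)\,f(\tau_v)^{\phi_v}\,e^{h_vx_v}\prod_{\text{links }ij}e^{\beta_0\tau_i\tau_j}.\tag{1}$$
The *phase* is the majority label, and a superscript $+$ means conditioning on the positive phase. Negating all labels, terminals and fields preserves (1).

**Lemma 3.** *For every $\theta\in(0,1/(2D)]$ there are $w,\varepsilon$ such that the following hold for all odd $r$ and all fields $|h_v|\le\gamma$.*

*(i) $a/2\le\mathbb E^+x_v\le(1+a)/2$.*

*(ii) If $|G|\le1$ and $G$ depends only on ports at expander distance at least $\ell\ge1$ from $u$, then $|\mathrm{Cov}^+(x_u,G)|\le2\theta^\ell+4e^{-r}$. Hence $\mathrm{Var}^+(\sum_vx_v)\le5r$.*

*(iii) If all $h_v\ge0$, the negative phase has probability at most $\exp(-a\sum_vh_v)$.*

*Proof.* Call $v$ *plain* if $y_v=+1$ and $\phi_v=0$. The factor of a plain vertex in (1) is a product over its terminals. We first use a Peierls argument to show that, for any $\delta>0$, suitable $w$ and $\varepsilon$ give
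$$\Pr\nolimits^+[\text{no vertex of }A\text{ is plain}]\le\delta^{|A|}\quad\text{for every }A.\tag{2}$$

Let $U$ be a union of connected components of the set of non-plain vertices. Its *zone* consists of its terminals and the far ends of the links leaving it. All outside neighbors of $U$ are plain. So (1) splits into one factor that involves only the labels, flags and zone of $U$, and another that involves none of them.

In the first factor, bound $f$ by $3\varepsilon$ and sum over the zone. A link between labels $y$ and $y'$ contributes $\cosh\beta_0\,(1+yy'a^2\tanh\beta_0)$. Compare this with the sum when all of $U$ is plain:

- each flag contributes a factor of at most $3\varepsilon$;
- the port of each negative label contributes at most $e^{2\gamma}$;
- each expander edge with unequal labels contributes $\eta^w$, where $\eta=(1-a^2\tanh\beta_0)/(1+a^2\tanh\beta_0)<1$.

In the positive phase, $U$ has fewer than $r/2$ negative labels. By expansion, there are at least as many edges with unequal labels as there are negative labels. Making $U$ plain keeps the phase positive. Summing over the labels and flags of $U$, the probability that a given set $U$ is a union of non-plain components is at most $\delta_0^{|U|}$, where $\delta_0=3\varepsilon+2e^{2\gamma}\eta^w$.

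If no vertex of $A$ is plain, let $U$ be the union of the components that meet $A$. There are at most $2^{Dj}$ possibilities for $U$ of size $j$, because $U$ is determined by a search from $A$ that records which neighbors of each visited vertex lie in $U$. For nonempty $A$ and small $\delta_0$ we have $\sum_{j\ge|A|}(2^D\delta_0)^j\le\delta^{|A|}$. This proves (2). From now on $\delta$ is sufficiently small.

(i) Given that $v$ is plain, $x_v$ has mean $\tanh(\operatorname{artanh}a+h_v)$. Therefore $|\mathbb E^+x_v-a|\le\gamma+2\delta$.

(ii) We use van den Berg's disagreement argument [16]. Take two independent configurations from $\Pr^+$. Call a vertex *bad* if it is non-plain in at least one of them. Let $U$ be the bad component containing $u$, which is empty if $u$ is not bad. Let $\mathcal E$ be the event that fewer than $r/2$ vertices are bad and $U$ does not reach distance $\ell$ from $u$.

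By (2), a given set $A$ is entirely bad with probability at most $(2\delta)^{|A|}$. Counting sets and paths,
$$\Pr[\mathcal E^c]\le2\cdot2^r\delta^{r/4}+(2D\delta)^\ell\le2e^{-r}+\theta^\ell .$$

On $\mathcal E$, exchange the labels, flags and zone of $U$ between the two configurations. If $U$ is empty, exchange only $x_u$. This preserves the product of the weights and the set of bad vertices, so both phases stay positive. It is therefore a measure-preserving involution of $\mathcal E$. It negates $(x_u-x_u')(G-G')$, whose expectation is twice the covariance. Hence $|\mathrm{Cov}^+(x_u,G)|\le2\Pr[\mathcal E^c]$. For the variance,
$$\sum_v|\mathrm{Cov}^+(x_u,x_v)|\le1+2\sum_{\ell\ge1}(D\theta)^\ell+4re^{-r}\le5.$$

(iii) Let $Z^+(h)$ be the total weight of the positive phase. The negative phase has weight $Z^+(-h)$. By (i),
$$\ln\frac{Z^+(h)}{Z^+(-h)}=\int_{-1}^1\sum_vh_v\,\mathbb E^+_{sh}x_v\,ds\ge a\sum_vh_v.\qquad\square$$

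**Lemma 4.** *For all constants $B,K$, one can construct the following in time $\mathrm{poly}(n)$, with failure probability at most $2^{-n}$: a zero-field magnet with $O(\sqrt n)$ nodes, a choice of $k=\lceil B\ln n\rceil$ of its ports, and numbers $a_i\in[a/3,(2+a)/3]$. The law of the chosen ports is pointwise within a factor $1\pm n^{-K}$ of*
$$\frac12\sum_{y=\pm1}\prod_{i=1}^k\frac{1+a_iyx_i}2.\tag{3}$$

*Proof.* Take odd order $r=\Theta(\sqrt n)$. Greedily choose $k$ ports at mutual distance at least $\ell=\lfloor\frac14\log_Dn\rfloor$. This is possible because each choice excludes at most $n^{1/4}$ vertices.

Apply Lemma 3(ii) to one port at a time. Under $\Pr^+$, the probability of each pattern is then within $k(\theta^\ell+2e^{-r})$ of the product of its marginals. By Lemma 3(i), that product is at least $((1-a)/4)^k$. So a small enough constant $\theta$ makes the relative error at most $n^{-K-1}$. The negative phase is the mirror image, which gives (3) with $a_i=\mathbb E^+x_i$.

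For distinct $i,j,l$ we have $a_i^2=\mathbb E[x_ix_j]\,\mathbb E[x_ix_l]/\mathbb E[x_jx_l]+O(n^{-K-1})$. Sampling the magnet therefore gives estimates of the $a_i$ with error $O(n^{-K-1})$. Using these estimates changes (3) by a factor $1\pm O(kn^{-K-1})$. □

We call this magnet a *star*, and the variable $y$ in (3) its *center*. The center is not a node of the model.

*Proof (of Lemma 1).* Set $\alpha=a/3$ and $K=\lceil6/\alpha\rceil+10$.

*Step 1: the large magnets.* Take two magnets of the same order $r=\Theta(n)$, with at most $n/2$ nodes in total. Let $P_0,P_1$ be their sets of ports. In each, choose $s=\lceil\ln^2n\rceil$ *steering* ports.

Let $\pi$ be the law of one magnet with field $\gamma/2$ on its steering ports. Let $X$ be the sum of its ports, and put $\Lambda(t)=\ln\mathbb E_\pi e^{tX}$. Then $\Lambda'(t)$ and $\Lambda''(t)$ are the mean and variance of $X$ after a field $t$ is added at every port.

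For $|t|\le t^*$, Lemma 3(iii) shows that the negative phase then has probability at most $e^{2|t|r}e^{-a\gamma s/2}=n^{-\omega(1)}$. Parts (i) and (ii) give $\Lambda'(t)\ge\alpha r$ and $\Lambda''(t)\le6r$.

*Step 2: the circuit.* For Boolean wires $u,v,o$, use the penalty $uv-2uo-2vo+3o$ for the gate $o=u\wedge v$, and $(u+o-1)^2$ for the gate $o=\neg u$. Use the penalty $1-o$ for the output wire. The sum $\Pi$ of the penalties is quadratic. It vanishes on accepting evaluations and is at least 1 elsewhere.

Give the wires and the two magnets a joint Hamiltonian with three parts:

- the term $-(N+K\ln n)\Pi+z_1\ln\lambda$;
- the couplings inside the magnets;
- a term $\frac\gamma2(-1)^{p_b}x_v$ for each steering port $v$ of magnet $b$.

By symmetry, the partition function of magnet $b$ does not depend on $p_b$. Dividing these out, an accepted input $z$ has weight $\lambda^{z_1}$, and in particular the zero input has weight 1. All other wire assignments together have weight at most $2^Ne^{-N}n^{-K}\le n^{-K}$. Given $z$, the magnets are independent. Magnet $b$ has law $\pi$ if $p_b(z)=0$, and the mirror image of $\pi$ otherwise.

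*Step 3: bounded degree.* Write the terms that involve wires as monomials in $\pm1$ variables, and split them into pieces with coefficients of absolute value at most 1. Replace each wire by an odd number of copies, enough that each copy is used by at most one piece. This takes $O(N^2(N+\log n)+Ns)\le n^{1/4}$ copies in all. Join the copies of each wire along an expander, with coupling $L=(K+1)\ln n+1$.

Round a configuration by giving all copies of each wire their majority value. If this changes $j$ copies, the Hamiltonian increases by at least $(2L-2)j$. So the probability that the copies of some wire disagree is at most $(1+e^{2-2L})^n-1\le n^{-K}$. When they all agree, we recover the distribution of Step 2.

*Step 4: bounded parameters.* Replace each copy by a star of accuracy $n^{-K-1}$. Suppose for the moment that (3) is exact. Summing over the ports involved turns

- a coupling $J$ between ports $i,j$ of two stars into a coupling $\operatorname{artanh}(a_ia_j\tanh J)$ between their centers;
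- a field $J$ on port $i$ into a field $\operatorname{artanh}(a_i\tanh J)$ on its center;
- a coupling $J$ from port $i$ to a steering port into a coupling $\operatorname{artanh}(a_i\tanh J)$ from its center to that steering port.

By the choice of $\gamma$, any term of size at most $\gamma$ can be obtained with $|J|\le\beta_0$. Split every term that involves a copy into terms of this size, and use fresh ports for each. A star then needs at most $B\ln n$ ports, where $B$ depends only on $D$, $K$ and $\gamma$.

The stars have $O(n^{3/4})$ nodes in total. Add isolated nodes to reach $n$, and round the parameters to within $2^{-n}$. Each port has received at most one new edge, so the result $M$ is a $(d,\beta)$-model.

Define the *ideal* distribution by using (3) as the port law of each star, while keeping the true conditional law of the star's interior given its chosen ports. This changes the weight of every configuration by a factor $(1\pm n^{-K-1})^{O(n)}$. So the ideal distribution is $O(n^{-K})$-close to $\mu_M$, and its centers and large magnets have the law of Step 3.

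Let $\Phi_z$ be the ideal law of the nodes, given that the centers encode the evaluation of $C$ on $z$. Steps 1 and 2 give (b). Moreover, $\mu_M$ is $O(n^{-K})$-close to the mixture of the $\Phi_z$ with weights proportional to $\lambda^{z_1}$. Since $n^{-3/\alpha}\le e^{tX_b}\le n^{3/\alpha}$, tilting both distributions by $e^{tX_b}$ multiplies their distance by at most $2n^{6/\alpha}$. This gives (c).

*Step 5: sampling.* Fill$(z)$ evaluates $C$ and samples the two large magnets from $\pi$ or its mirror image. Given the centers and these magnets, the chosen ports of the stars fall into independent groups of size at most two, and it samples each group. Finally it samples the interior of each star by rejection. By (3), every port pattern has probability $n^{-O(1)}$, so this takes polynomial time. This gives (a). □

## 3 NP-Hardness of VISSAMP and CKTSAMP

In this section we prove part 1 of Theorem 1, and then Theorem 3. We use the affinity $\mathrm{aff}(\mu,\nu)=\sum_x\sqrt{\mu(x)\nu(x)}$. It is jointly concave and multiplicative over products, and it satisfies
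$$1-\mathrm{aff}\le\mathrm{sd}\le\sqrt{1-\mathrm{aff}^2}.\tag{4}$$

Lemma 1(b) has two consequences for $0\le t\le t^*$. First, with $y=(-1)^{p_b(z)}$,
$$\mathrm{aff}(\Phi_z,\Phi_z^{b,t})=\exp\!\big(\Lambda(yt/2)-\tfrac12\Lambda(0)-\tfrac12\Lambda(yt)\big)\ge e^{-rt^2}.\tag{5}$$
Second, by Chebyshev's inequality, for $j\in\{0,1\}$,
$$\Pr_{\Phi_z^{b,t}}\big[\operatorname{sign}X_j=(-1)^{p_j(z)}\big]\ge1-O(1/n).\tag{6}$$

As in [1], which follows Even, Selman and Yacobi [17], we recover a witness one bit at a time.

**Problem UNIQUEBIT**

INPUT: A circuit $F$ and an index $i$.

PROMISE: $F$ has exactly one satisfying assignment $u^*$.

PROBLEM: Find $u_i^*$.

By Valiant and Vazirani [18], adding random constraints to a satisfiable circuit leaves exactly one solution with inverse polynomial probability. We can then ask for all its bits and check the result. So UNIQUEBIT is NP-hard under randomized Turing reductions, and a randomized polynomial-time algorithm for it gives NP = RP.

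*Proof (of Theorem 1, part 1).* Given $(F,i)$, let $C$ accept $z=(\sigma,u)$ if $z=0$, or if $\sigma=1$ and $F(u)=1$. Its accepted inputs are $0$ and $z^*=(1,u^*)$. Include wires $p_j=\sigma\wedge[u_i=j]$ for $j=0,1$.

Apply Lemma 1 with $\lambda=1$ and $n=N^{20}$. Choose a rational $t\in[\frac23t^*,t^*]$. Output $M_0=M(0,t)$, $M_1=M(1,t)$ and the sampler Fill$(0)$. We check that the promise holds with $b=u_i^*$.

The wire $p_{1-b}$ is zero on both accepted inputs. So $z^*$ has probability $1/2$ in the mixture for $M_{1-b}$. In the mixture for $M_b$, its probability is at most
$$e^{\Lambda(-t)-\Lambda(t)}\le e^{-2\alpha rt}\le n^{-4}.$$
By (6), the event $X_b<0$ has probability $1/2\pm o(1)$ under $\mu_{1-b}$ and $o(1)$ under $\mu_b$. Hence $\mathrm{sd}(\mu_0,\mu_1)\ge1/3$.

Furthermore, $\mu_b$ is $O(n^{-3})$-close to $\Phi_0^{b,t}$, and $\nu$ is $n^{-10}$-close to $\Phi_0$. By (4) and (5),
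$$\mathrm{sd}(\nu^m,\mu_b^m)\le\sqrt{2mrt^2}+O(mn^{-3}).$$
Since $rt^2=O((\log^2n)/n)$, this is at most $1/10$ when $m\le cn/\log^2n$. □

In 3SAMP, the models have arbitrary nonnegative edge weights and the algorithm may take polynomially many samples. EFFSAMP adds the promise that both distributions are $2^{-n}$-close to ones with small sampling circuits. Those circuits are not part of the input, and the next proof relies on this.

*Proof (of Theorem 3).* Use the same $C,p_0,p_1$, and the penalty $\Pi$ from Step 2. Replace each wire by a path of copies joined by hard equality constraints, with a separate copy for each monomial in which the wire occurs. Unary factors can be absorbed into edges, so the degree is at most 3.

Let $n$ be the number of nodes, and give $M_j$ the weight function $2^{-5n\Pi+2n\sigma-4np_j}$. The assignments with $\Pi>0$ have total weight at most $2^{-2n}$, and the evaluation on $0$ has weight 1. With $b=u_i^*$, the evaluation on $z^*$ has weight $2^{-2n}$ in $M_b$ and $2^{2n}$ in $M_{1-b}$.

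So the two distributions are $2^{-n}$-close to distinct point masses, which have sampling circuits of size $O(n)$. Answer every sample request with the evaluation on $0$. This changes the success probability by at most $\mathrm{poly}(n)2^{-n}$, so a distinguisher solves UNIQUEBIT. □

## 4 On the Range Between $n/\log^2n$ and $n$

One might expect a better reduction from NP to remove the factor $\log^2n$. We show that for CKTSAMP this would imply NP ⊆ coAM. We then remove the factor under a cryptographic assumption.

Let $\Delta$ be the difference of the parameter vectors of $M_1$ and $M_0$. Put $\rho=\|\Delta\|_2$ and $g=H_{M_1}-H_{M_0}$. Since $\Delta$ has at most $(d+1)n$ nonzero entries,
$$\|g\|_\infty\le\sqrt{(d+1)n}\;\rho.\tag{7}$$
Lemma 5 in Appendix A gives a polynomial-time test that uses $c_1(1+\rho^{-2})$ samples and errs with probability at most $1/10$.

Our oracle is Statistical Difference, the problem of deciding whether two circuits sample distributions at distance at most $1/3$ or at least $2/3$. It lies in SZK [19]. We use it to measure the size of a set by hashing, as in [20]. Mahmoody and Xiao [21] proved that every language decidable in randomized polynomial time with a promise-SZK oracle lies in AM ∩ coAM. So the second sentence of part 2 follows from the first.

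*Proof (of Theorem 1, part 2).* We may assume $m=\lceil c'n/\log^2n\rceil$. If $\rho^2\ge2c_1/m$, run the test of Lemma 5 on $m$ outputs of the circuit. It succeeds with probability at least $4/5$.

Otherwise, (7) gives $\|g\|_\infty\le\frac1{10}\ln n$ when $c'$ is large. By (4), the promise gives $\mathrm{aff}(\nu,\mu_b)^m\ge9/10$, and hence $\mathrm{sd}(\nu,\mu_b)\le m^{-1/2}$. We will estimate $\mu_b$, without knowing $b$, at two points where $g$ differs.

*Estimating $\mu_b(x)$.* Partition the cube into $O(n^2)$ cells according to the pair $(\lfloor10^6H_{M_0}\rfloor,\lfloor10^6H_{M_1}\rfloor)$. Call a cell $A$ *good* if
$$\nu(A)\ge n^{-3}\qquad\text{and}\qquad\sum_{x\in A}|\nu(x)-\mu_b(x)|\le10^{-6}\nu(A).$$
The other cells have total $\nu$-measure $O(n^{-1}+m^{-1/2})$.

Let $A$ be good. The conditional law of $\nu$ on $A$ is $10^{-6}$-close to that of $\mu_b$, and so it is $3\cdot10^{-6}$-close to uniform on $A$. By rejection sampling, we can build a circuit whose output $Y$ is $0.04$-close to uniform on $A^{10^4}$.

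Put $k=10^4\log_2|A|$, and let $\psi$ be a pairwise independent hash function with $j$ output bits. Compare $(\psi,\psi(Y))$ with $(\psi,\text{uniform})$. If $j\le k-2$, the leftover hash lemma [22] bounds their distance by $1/4+0.04$. If $j\ge k+2$, counting the support shows that their distance is at least $3/4-0.04$. So the least $j$ for which the oracle answers "far" is within 3 of $k$, whatever it answers outside its promise.

We also estimate $\nu(A)$ within a factor $1\pm10^{-3}$ by sampling, with failure probability $o(1)$. For every $x\in A$, the resulting estimate of $\nu(A)/|A|$ is within a factor $e^{\pm0.01}$ of $\mu_b(x)$.

*Finding two points.* Let $\nu_\pm\propto e^{\pm g}\nu$. These distributions have density at most $n^{1/5}$ with respect to $\nu$, and they can be sampled by rejection. Draw 30 points from each of $\nu_-$, $\nu$ and $\nu_+$. With probability $1-o(1)$, all of them lie in good cells.

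If $b=0$, then $\nu$ and $\nu_+$ are $o(1)$-close to $\mu_0$ and $\mu_1$ respectively. If $b=1$, the same is true of $\nu_-$ and $\nu$.

Let $\tilde g=\ln(\mu_1/\mu_0)$, which differs from $g$ by a constant. We have
$$\tfrac13\le\mathrm{sd}(\mu_0,\mu_1)=\mathbb E_{\mu_1}(1-e^{-\tilde g})_+\le\tfrac16+\mu_1[\tilde g\ge\tfrac16].$$
So $\mu_1[\tilde g\ge1/6]\ge1/6$, and in the same way $\mu_0[\tilde g\le-1/6]\ge1/6$. Let $x$ and $x'$ be the drawn points with the largest and smallest values of $g$. With probability at least $0.99-o(1)$, we have $g(x)-g(x')\ge1/3$.

Finally, estimate $\ln(\mu_b(x)/\mu_b(x'))=H_{M_b}(x)-H_{M_b}(x')$ within $0.02$. Its two possible values differ by $g(x)-g(x')$, so the nearer one identifies $b$. □

We now state SXDH (see, for example, [23]). It assumes an efficient generator that, on input $1^\kappa$, outputs groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of $\kappa$-bit prime order $p$, their generators, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. The operations are efficient, and group elements have unique, efficiently recognizable encodings.

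Write $[v]_i$ for the generator of $\mathbb G_i$ raised to the power $v$, coordinatewise if $v$ is a vector. The assumption is that, for both $i=1$ and $i=2$, the tuples $[(x,y,xy)]_i$ and $[(x,y,z)]_i$ are computationally indistinguishable for uniform $x,y,z\in\mathbb F_p$.

The proof uses the known fact that this assumption hides the rank of a matrix in the exponent [24]. From it we get a set that anyone can recognize and sample, but whose size is hidden.

*Proof (of Theorem 1, part 3).* For $j\in\{1,2\}$, let $V$ be a random $j$-dimensional subspace of $\mathbb F_p^3$. Publish $[v_1]_1,[v_2]_1,[u_1]_2,[u_2]_2$, where the $v_i$ are uniform in $V$ and the $u_i$ are uniform in $V^\perp$. With probability $1-O(1/p)$, these vectors span $V$ and $V^\perp$. Then the set $[V]_1$, which has size $p^j$, can be recognized by pairing with $[u_1]_2$ and $[u_2]_2$. It can be sampled by taking random combinations of $[v_1]_1$ and $[v_2]_1$.

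The published data hide $j$. To see this, consider the hybrid in which $(v_1,u_1)$ is a random orthogonal pair of nonzero vectors and $v_2,u_2$ are random multiples of $v_1,u_1$. Given a challenge $[(x,y,z)]_1$, choose $u_1,u_2$ as in the hybrid, and choose a random basis $e_1,e_2$ of $u_1^\perp$. Publish them together with $[e_1+xe_2]_1$ and $[ye_1+ze_2]_1$, keeping the basis secret and encoding $u_1,u_2$ in $\mathbb G_2$. If $z=xy$, this is the hybrid. If $z$ is uniform, it is $O(1/p)$-close to the case $j=2$. The same argument in $\mathbb G_2$ shows that the hybrid is indistinguishable from the case $j=1$.

Run this construction twice, with a $\kappa$-bit prime $p$ and a $(\kappa+4)$-bit prime $q$. In *world 0* use dimensions $(2,1)$, and in *world 1* use $(1,2)$. The two worlds are computationally indistinguishable. In world $b$, the product $W$ of the two sets has size $TR^b$, where $T=p^2q$ and $R=q/p\in(8,32)$. We turn the published data into an instance whose answer is $b$.

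Let $C$ accept $z=(\sigma,u)$ if $z=0$, or if $\sigma=1$ and $u\in W$. Apply Lemma 1 with $p_0=p_1=\sigma$, $\lambda=1/T$ and $n=N^{20}$. Find a rational $t\in[0,2/(\alpha r)]$ such that
$$|\Lambda(t)-\Lambda(-t)-\ln R|\le n^{-2}.$$
On this interval, $\Lambda(t)-\Lambda(-t)$ starts at zero and has slope between $2\alpha r$ and $2r$. Also $|tX_1|=O(1)$, so $\Lambda(\pm t)$ can be estimated within $n^{-3}$ by running Fill$(0)$. A grid search therefore finds $t$ with probability $1-o(1)$.

Set $M_0=M$ and $M_1=M(1,t)$. In the mixtures of Lemma 1(c), the probability of $\sigma=1$ is as follows, up to $O(n^{-2})$.

| | $M_0$ | $M_1$ |
|---|---|---|
| world 0 | $1/2$ | $1/(1+R)$ |
| world 1 | $R/(1+R)$ | $1/2$ |

By (6), the sign of $X_1$ reveals $\sigma$. So $\mathrm{sd}(\mu_0,\mu_1)\ge7/18-o(1)\ge1/3$ in both worlds.

The sampler tosses a fair coin. It then outputs either Fill$(0)$, or Fill$(1,u)$ for a random $u\in W$. In world $b$, this chooses $z$ as the mixture for $M_b$ does, up to error $O(n^{-2})$. Apart from such errors, the only difference is that in world 1 the sampler uses $\Phi_z$ in place of $\Phi_z^{1,t}$. By (4), (5) and joint concavity,
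$$\mathrm{sd}(\nu^m,\mu_b^m)\le\sqrt{2mrt^2}+O(mn^{-2}).$$
Now $rt^2=O(1/n)$, so this is at most $1/10$ when $m\le cn$. An algorithm for $m$-CKTSAMP would thus distinguish the two worlds. □

Parts 1 and 3 of Theorem 1 give the lower bounds in Theorem 2. Appendix A proves the remaining upper bounds.

## A Converse Bounds

The upper bounds use standard methods, and we include them for completeness. The first is a pseudolikelihood score test [25], analyzed along the lines of [26, 27]. The second uses Weitz's self-avoiding walk recursion [28]. We keep the notation $\rho$ and $g$ from Section 4.

**Lemma 5.** *For every $\beta$ there are a constant $c_1$ and a polynomial-time test that, given distinct $(d,\beta)$-models $M_0,M_1$ and $c_1(1+\rho^{-2})$ samples of $\mu_b$, finds $b$ with probability at least $9/10$.*

*Proof.* Let $f_i^b(x)=h_i^b+\sum_jJ_{ij}^bx_j$, so that $\mathbb E_{\mu_b}[x_i\mid x_{-i}]=\tanh f_i^b$. Let $g_i=f_i^1-f_i^0$, and let $\rho_i$ be the Euclidean norm of its coefficients. Then $\rho^2\le\sum_i\rho_i^2\le2\rho^2$ and $|g_i|\le\sqrt{2d+1}\,\rho_i$. Define
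$$U_b=\sum_ig_i\cdot(x_i-\tanh f_i^b).$$

Under $\mu_b$, term $i$ has mean zero given $x_{-i}$. So it is uncorrelated with every term that does not involve $x_i$, and at most $2d$ other terms do involve $x_i$. Hence $\mathbb E\,U_b=0$ and $\mathrm{Var}\,U_b=O(\rho^2)$.

The $f_i^b$ are bounded, so $U_0-U_1=\sum_ig_i(\tanh f_i^1-\tanh f_i^0)=\Theta(\sum_ig_i^2)$ pointwise. The marginal of $\mu_b$ on any $2d$ spins is at least a constant times the uniform distribution, so $\mathbb E\,g_i^2=\Omega(\rho_i^2)$. Thus $U_0-U_1$ lies in $[0,O(\rho^2)]$ and has mean at least $c_2\rho^2$, for some constant $c_2>0$.

By Chebyshev's inequality, with probability at least $9/10$ the sample means satisfy $|\bar U_b|\le c_2\rho^2/8$ and $\bar U_0-\bar U_1\ge c_2\rho^2/2$. Output the index $j$ for which $|\bar U_j|$ is smaller. □

Since $\mu_1/\mu_0\ge e^{-2\|g\|_\infty}$, we have $\mathrm{sd}(\mu_0,\mu_1)\le2\|g\|_\infty$. The promise and (7) then give $\rho^{-2}\le36(d+1)n$. This proves the $O(n)$ bound in Theorem 2, and with it part 4 of Theorem 1. The $O(1)$ bound follows from Lemma 5 and the next lemma.

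**Lemma 6.** *If $\beta<\beta_c(d)$, then $\mathrm{sd}(\mu_0,\mu_1)=O(\rho)$.*

*Proof.* For a set $U$ of nodes, let $\Gamma^U_{ij}$ be the sum of $(\tanh\beta)^{\text{length}}$ over the self-avoiding paths from $i$ to $j$ that stay inside $U$ in the graph of $M_0$. Consider a model on $U$ with the couplings of $M_0$ and arbitrary fields. Let $G$ be a function that changes by at most $\omega_j$ when $x_j$ flips. We claim that
$$\big|\mathbb E[G\mid x_i=1]-\mathbb E[G\mid x_i=-1]\big|\le\sum_j\Gamma^U_{ij}\omega_j .$$

We use induction on $|U|$. Changing the argument $x_i$ of $G$ costs at most $\omega_i$. The two conditional laws on $U\setminus\{i\}$ differ only in the fields $\pm J_{iu}$ at the neighbors $u$ of $i$. Switch these fields one at a time. Each switch changes $\Pr[x_u=1]$ by at most $\tanh\beta$ and preserves the law given $x_u$. By induction, it changes the expectation by at most $\tanh\beta\sum_j\Gamma_{uj}^{U\setminus\{i\}}\omega_j$. Summing over $u$ proves the claim.

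Take $G=g$, so that $\omega_j=O(\rho_j)$. Let $\Gamma$ be the matrix for the full node set, and reveal the spins of $\mu_0$ one at a time. By the claim, the $i$th increment of the Doob martingale of $g$ lies in an interval of length at most $(\Gamma\omega)_i$. The matrix $\Gamma$ is symmetric, and its row sums are bounded because $(d-1)\tanh\beta<1$. Hoeffding's lemma gives
$$\mathrm{KL}(\mu_0\,\|\,\mu_1)=\ln\mathbb E_{\mu_0}e^{\,g-\mathbb E_{\mu_0}g}\le\tfrac18\|\Gamma\omega\|_2^2=O(\rho^2).$$
Pinsker's inequality completes the proof. □
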